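\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\poly}{poly}

\title{Quantum 1-PCA with Pauli Measurements\\ from Second Moments Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansen and Li recently showed that the leading eigenvector of an $n$-qubit mixed state can be learned from non-adaptive single-qubit Pauli measurements, with copy complexity and runtime nearly linear in $2^n$. We give a short and elementary proof of their theorem at full strength. If the top eigenvalue is at least $1-\eta$ and the spectral gap is at least $\Delta$, then infidelity $\eps\le\eta$ is reached with $\tilde O(2^n\eta^2/(\Delta\eps)^3)$ copies and $\tilde O((2^n/\eps)\poly(\eta/\Delta\eps))$ time.

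We keep their Pauli sampling scheme and their plan of merging and pruning subspaces, but we use only the mean and variance of the resulting estimates. The main observation is that the loss in a pruning step can be bounded using just the Frobenius norm of the noise and its action on one fixed vector. Plain averages therefore suffice. The proof needs no matrix concentration, spectral clipping, adaptive choice of scale, mass threshold, or Davis--Kahan theorem.
\end{abstract}

\section{Introduction}

In \emph{quantum 1-PCA}, a learner receives copies of an unknown $n$-qubit state $\rho$ and must write down its leading eigenvector. This is the form that pure state tomography takes when the state is prepared imperfectly. Let $\lambda>\lambda_2$ be the two largest eigenvalues of $\rho$, and let $\psi$ be a unit eigenvector for $\lambda$. The learner succeeds if it outputs a unit vector $\hat\psi$ with $|\langle\hat\psi,\psi\rangle|^2\ge1-\eps$.

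With entangled measurements, a number of copies nearly linear in $2^n$ has long been known to suffice~\cite{OW17}. Grewal, Gupta, He, Sen and Singhal~\cite{GGHSS26} reached this dependence for pure states using only non-adaptive Pauli basis measurements, and did so in nearly linear time. Hansen and Li~\cite{HL26} then extended their result to mixed states.

The proof in~\cite{HL26} estimates exponentially many small matrices in operator norm. The raw estimates can be heavy-tailed and their variances are unknown. They are therefore clipped at several scales, analyzed with the matrix Bernstein inequality, and compared by Lepskii's method, while matrices of very small trace are set aside and charged separately. We ask whether any of this is necessary:
\begin{center}
{\it Does quantum 1-PCA require more than a mean and a variance?}
\end{center}
It does not. We give a self-contained proof of the following form of their theorem.

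\begin{theorem}\label{thm:main}
Let $\Delta,\eta,\eps\in(0,1]$ and $\delta\in(0,1/2]$ be given, and let $\rho$ be an unknown $n$-qubit state with $\lambda-\lambda_2\ge\Delta$ and $\max(1-\lambda,\eps)\le\eta$. There is an algorithm that measures
\[
N=O\left(\frac{2^n\eta^2}{\Delta^3\eps^3}\Big(n^4+n\log^2\frac{2n}{\Delta\eps}\Big)\log\frac1\delta\right)
\]
copies of $\rho$ in non-adaptively chosen Pauli bases, runs in time $O(N(n\eta/\Delta\eps)^2)$, and with probability at least $1-\delta$ outputs a unit vector $\hat\psi$ with $|\langle\hat\psi,\psi\rangle|^2\ge1-\eps$.
\end{theorem}

Since $\eta\ge\eps$, the runtime is $\tilde O\big((2^n/\eps)(\eta/\Delta\eps)^5\log(1/\delta)\big)$, where $\tilde O$ hides polylogarithmic factors in $2^n$, $1/\Delta$ and $1/\eps$. Taking $\eta=\max(1-\lambda,\eps)$ gives the main theorem of~\cite{HL26}. As in that paper, only bounds on $\lambda$ and on the gap need to be known. Our contribution is the proof, and we claim no polynomial improvement in the rates.

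\subsection{Our Techniques}

We start from the outline of~\cite{HL26}. For each prefix $s\in\{0,1\}^\ell$ we keep a subspace of dimension $O(k)$ that nearly contains the block of $\psi$ indexed by $s$. To pass from the two children of $s$ to $s$, we take the direct sum of their subspaces, estimate the compression $\sigma$ of $\rho$ to this sum, and discard the smaller eigenvalues of the estimate $\hat\sigma=\sigma+\xi$. All we will know about the noise is that $\E\xi=0$ and $\E\xi^2\preceq\kappa I$.

\paragraph{Pruning.} Let $v$ be the part of $\sqrt\lambda\,\psi$ in the current subspace, so that $\sigma\succeq vv^\dagger$, and let $Q$ project onto the discarded directions. We must bound $\|Qv\|$. The variance bound allows $\|\xi\|^2$ to be as large as $k\kappa$, and $Q$ depends on $\xi$, so it may seem that we need concentration to avoid losing a factor $k$. Instead we write $v=(\sigma+\mu I)y$ for a suitable $\mu>0$. Then
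\[
Qv=Q\hat\sigma y+\mu Qy-Q\xi y .
\]
The vector $y$ does not depend on the noise, so $\E\|\xi y\|^2\le\kappa\|y\|^2$. The matrix $Q\hat\sigma$ is affected only by a \emph{middle} singular value of $\xi$, whose square has expectation $O(\kappa)$. The largest singular value of $\xi$ never appears. The resulting bound on $\E\|Qv\|^2$ holds at every prefix, however small its mass, and we add these bounds over the whole tree by linearity of expectation.

\paragraph{Extraction.} At the root we need the top eigenvector of a single small matrix $\sigma$. Diagonalizing an average and bounding its error in Frobenius norm would cost an extra factor $1/\Delta$. We instead multiply independent estimates of $I+\sigma$. The mean of the product is close to a rank-one matrix, and a scalar recursion bounds its variance. This gives an algorithm with small expected infidelity, which we repeat $O(\log(1/\delta))$ times.

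\subsection{Related Work}

The closest work is~\cite{HL26}, and we take several things from it: the merge-and-prune scheme, the affine Pauli sampling with its variance bound and fast evaluation, the device of counting previously lost signal as noise, and the comparison between $\rho$ and its final compression. In particular, Section~\ref{sec:estimates} is a condensed proof of their facts about the sampling scheme. Reconstruction along the prefix tree goes back to~\cite{GGHSS26}. We refer to those two papers for the wider literature on tomography.

What we change is the passage from the raw estimates to the output. Lemma~\ref{lem:prune} replaces both the robust estimation procedure of~\cite{HL26} and their truncation inequality, whose proof combines two separate bounds. Its vector $y$ is a ridge-regularized solution of $\sigma y=v$, a standard tool in inverse problems~\cite{EHN96}. Lemma~\ref{lem:extract} is a variant of Oja's method~\cite{Oja82}. Studying the whole matrix product and peeling off one factor at a time are ideas of Jain, Jin, Kakade, Netrapalli and Sidford~\cite{JJKNS16}. Their theorem assumes bounded noise, which our version does not need. The final aggregation combines Liberty's Frequent Directions~\cite{Lib13} with the known dimension-free robustness of the coordinate-wise median (see, e.g.,~\cite{AFGGPS23}). We prove all of these steps below.

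\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. An \emph{isometry} is a matrix with orthonormal columns. For unit vectors, the quantity
\[
\sin(u,v):=\sqrt{1-|\langle u,v\rangle|^2}=\|uu^\dagger-vv^\dagger\|
\]
is the distance from $u$ to the line $\C v$, and it obeys the triangle inequality. Let $\sv_j(B)$ be the $j$th largest singular value of $B$, or zero if $j$ exceeds the dimension. We use Weyl's inequality
\[
\sv_{a+b+1}(B+B')\le\sv_{a+1}(B)+\sv_{b+1}(B')\qquad(a,b\ge0).
\]
As in~\cite{HL26}, we work in the real RAM model and ignore numerical issues in spectral decompositions. We charge $O(D^3)$ time for one of dimension $D$.

A \emph{$\kappa$-estimate} of a Hermitian matrix $\sigma$ is a random Hermitian matrix $\hat\sigma$ with
\[
\E\hat\sigma=\sigma,\qquad \E(\hat\sigma-\sigma)^2\preceq\kappa I .
\]
The average of $M$ independent $\kappa$-estimates is a $(\kappa/M)$-estimate.

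For $x,z\in\F_2^m$, define $X^x\ket y=\ket{y+x}$ and $Z^z\ket y=(-1)^{z\cdot y}\ket y$. The Hermitian Pauli matrices are $P_{x,z}=i^{x\cdot z}X^xZ^z$, where exponents of $i$ are computed over the integers from $0/1$ representatives. For every $2^m\times2^m$ matrix $B$, they satisfy
\begin{equation}\label{eq:pauli}
2^{-m}\sum_{x,z}\tr(BP_{x,z})P_{x,z}=B,\qquad 2^{-m}\sum_{x,z}P_{x,z}BP_{x,z}=\tr(B)I .
\end{equation}
To \emph{measure} $P_{x,z}$ is to measure each qubit in a Pauli basis diagonalizing its tensor factor, and to multiply the observed eigenvalues of the factors.

For $s\in\{0,1\}^\ell$, let $\rho_s=(\bra s\otimes I)\rho(\ket s\otimes I)$ and $p_s=\tr\rho_s$. The $p_s$ sum to one on each layer $\ell$. We denote the empty prefix by $\emptyset$.

\section{Fast Subspace Estimates from Pauli Measurements}\label{sec:estimates}

Our only access to $\rho$ is through the following sampling procedure of Hansen and Li. Its measurement bases do not depend on the isometries that it is given.

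\begin{algorithm}[ht]
\caption{One Round at Layer $\ell$}\label{alg:round}
\KwIn{A layer $0\le\ell<n$, and isometries $\{W_s\}_{s\in\{0,1\}^\ell}$ with $2^m$ rows, where $m=n-\ell$}
Draw a symmetric $A\in\F_2^{m\times m}$ and a vector $c\in\F_2^m$, uniformly and independently. Write $P_x=P_{x,Ax+c}$\;
\For{$x\in\F_2^m$}{
On each of $2^\ell$ fresh copies of $\rho$, measure the first $\ell$ qubits in the $Z$ basis and measure $P_x$ on the rest, obtaining a prefix and a sign\;
For each $s$, let $f_s(x)$ be $2^{-\ell}$ times the sum of the signs obtained with prefix $s$\;
}
Return $W_s^\dagger\big(\sum_xf_s(x)P_x\big)W_s$ for each $s$\;
\end{algorithm}

\begin{lemma}\label{lem:round}
Fix isometries $W_s$ with at most $D$ columns each. For every $s$, Algorithm~\ref{alg:round} returns a $Dp_s(p_s+2^{-\ell})$-estimate of $W_s^\dagger\rho_sW_s$. It uses $2^n$ copies and $O(2^n(n+D)^2)$ time.
\end{lemma}

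\begin{proof}
If $h\in\F_2^m$ has $h_j=1$, then the linear map $A\mapsto Ah$ is onto. Indeed, the off-diagonal entries of column $j$ set the coordinates other than $j$, and $A_{jj}$ then sets coordinate $j$. So $Ah$ is uniform for every $h\ne0$, and the vectors $Ax+c$ are uniform and pairwise independent. Given $A$ and $c$, the values $f_s(x)$ are independent across $x$, and the law of $f_s(x)$ depends only on $P_x$. Hence the matrices $Y_x=f_s(x)W_s^\dagger P_xW_s$ are pairwise independent.

Given $A$ and $c$, the value $f_s(x)$ averages $2^\ell$ independent variables, each with mean $\tr(\rho_sP_x)\in[-p_s,p_s]$ and second moment $p_s$. Its conditional second moment is thus at most $\beta=p_s(p_s+2^{-\ell})$. The first identity in~\eqref{eq:pauli} gives $\E\sum_xY_x=W_s^\dagger\rho_sW_s$, and the second gives
\[
\E\Big(\sum_x(Y_x-\E Y_x)\Big)^2\preceq\sum_x\E Y_x^2\preceq\beta\,2^{-m}\sum_{x,z}W_s^\dagger P_{x,z}W_sW_s^\dagger P_{x,z}W_s\preceq\beta DI .
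\]

For the runtime, let $q(y)=y^{\mathsf T}Ay$, computed over the integers, and let $G$ be diagonal with entries $i^{q(y)}$. Since $A$ is symmetric, $q(y)\bmod4$ depends only on $y\bmod2$, and $q(x+y)\equiv q(x)+q(y)+2y^{\mathsf T}Ax\pmod 4$. Therefore $GX^xG^\dagger=i^{q(x)}X^xZ^{Ax}$, and
\[
\sum_xf_s(x)P_x=G\Big(\sum_x\omega_xf_s(x)X^x\Big)G^\dagger Z^c
\]
for explicit fourth roots of unity $\omega_x$. The middle factor is a convolution on $\F_2^m$, so the fast Walsh--Hadamard transform applies this matrix to a vector in $O(m2^m)$ time. Tabulating all the $P_x$, $q$, $\omega$ and $f_s$ takes $O(n^22^n)$ time. Each of the $2^\ell$ outputs then takes $O(Dm2^m+D^22^m)$ time.
\end{proof}

\section{Full Algorithm}

\subsection{Two Second-Moment Inequalities}

The first inequality bounds the loss in one pruning step. Ties between eigenvalues or singular values may be broken arbitrarily throughout.

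\begin{lemma}[Pruning]\label{lem:prune}
Let $k\ge1$ be an integer and let $p,\kappa>0$. Suppose that $\sigma\succeq vv^\dagger$ has dimension at most $4k$ and trace at most $p$, and let $\hat\sigma$ be a $\kappa$-estimate of $\sigma$. Keep the $2k$ eigenvectors of $\hat\sigma$ whose eigenvalues are largest in absolute value (all of them, if there are fewer), and let $Q$ project onto the rest. Then
\[
\E\|Qv\|^2\le64\left(\frac{p-\|v\|^2}{k}+\frac{k\kappa}{p}\right).
\]
\end{lemma}

\begin{proof}
Set
\[
t=p-\|v\|^2,\qquad\mu=t/k+\sqrt\kappa,\qquad y=(\sigma+\mu I)^{-1}v,\qquad b=v^\dagger y .
\]
From $\sigma\succeq vv^\dagger$ we get $b=y^\dagger(\sigma+\mu I)y\ge b^2+\mu\|y\|^2$. From $\sigma\preceq pI$ we get $b\ge\|v\|^2/(p+\mu)$. Hence
\[
\mu\|y\|^2\le b(1-b)\le1-b\le\frac{t+\mu}{p+\mu}\le\frac{2k\mu}{p},
\]
so $\|y\|^2\le2k/p$.

Let $\xi=\hat\sigma-\sigma$. The matrix $\sigma-vv^\dagger$ is positive semidefinite with trace at most $t$, so Weyl's inequality gives
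\[
\|Q\hat\sigma\|=\sv_{2k+1}(\hat\sigma)\le\sv_2(vv^\dagger)+\sv_k(\sigma-vv^\dagger)+\sv_{k+1}(\xi)\le\frac tk+\frac{\|\xi\|_F}{\sqrt k}.
\]
Since $v=\hat\sigma y+\mu y-\xi y$, it follows that
\[
\|Qv\|\le\Big(\frac tk+\frac{\|\xi\|_F}{\sqrt k}+\mu\Big)\|y\|+\|\xi y\| .
\]
Now $\E\|\xi\|_F^2\le4k\kappa$, and $\E\|\xi y\|^2\le\kappa\|y\|^2$ because $y$ is not random. The triangle inequality in $L^2$ yields $(\E\|Qv\|^2)^{1/2}\le(t/k+3\sqrt\kappa+\mu)\|y\|\le4\mu\|y\|$. Thus $\E\|Qv\|^2\le64(t^2/k^2+\kappa)k/p$, and the claim follows from $t\le p$.
\end{proof}

The second inequality is used once, at the root.

\begin{lemma}[Extraction]\label{lem:extract}
Let $0\preceq\sigma\preceq I$ have dimension at most $D$, unit top eigenvector $\phi$, and spectral gap at least $g\in(0,1]$. Let $0<\alpha\le1/2$ and $T\ge(4/g)\log(D/\alpha)$. Let $\hat\sigma_1,\dots,\hat\sigma_T$ be independent $(\alpha/T)$-estimates of $\sigma$. Then a top left singular vector $\hat\phi$ of $(I+\hat\sigma_T)\cdots(I+\hat\sigma_1)$ satisfies $\E\sin^2(\hat\phi,\phi)\le12\alpha$.
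\end{lemma}

\begin{proof}
Write $\kappa=\alpha/T\le g/4$ and $\Phi=\phi\phi^\dagger$. Let $F_j=(I+\hat\sigma_j)/(1+\|\sigma\|)$ and $B_j=F_j\cdots F_1$, with $B_0=I$. The matrix $\E F_j$ fixes $\phi$, and its other eigenvalues lie in $[0,1-g/2]$. So
\[
\E F_j^2\preceq(\E F_j)^2+\kappa I\preceq(1+\kappa-g/2)I+(g/2)\Phi\preceq(1+\kappa)I .
\]
Applying the last bound to one factor at a time gives $\E\|B_j^\dagger\phi\|^2\le(1+\kappa)^j$. The middle bound then shows that $b_j=\E\|B_j\|_F^2$ satisfies
\[
b_{j+1}\le(1+\kappa-g/2)\,b_j+(g/2)(1+\kappa)^j,\qquad b_0\le D .
\]
By induction, $b_j\le(1+\kappa)^j+D(1+\kappa-g/2)^j$. Since $\E B_T\phi=\phi$,
\[
\E\|B_T-\Phi\|_F^2=b_T-1\le e^\alpha-1+De^{-gT/4}\le3\alpha .
\]
Finally, let $Q=I-\hat\phi\hat\phi^\dagger$. As $\Phi$ has rank one, $\|QB_T\|=\sv_2(B_T)\le\|B_T-\Phi\|$. Therefore $\sin(\hat\phi,\phi)=\|Q\Phi\|\le2\|B_T-\Phi\|$.
\end{proof}

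\subsection{Pruning and Extraction}

Fix $C=2^{18}$, and set
\[
k=\Big\lceil\frac{Cn\eta}{\Delta\eps}\Big\rceil,\qquad
M=\Big\lceil\frac{Cnk^2}{\Delta\eps}\Big\rceil,\qquad
\alpha=\frac\eps C,\qquad
T=\Big\lceil\frac8\Delta\log\frac{2k}\alpha\Big\rceil,\qquad
M'=\Big\lceil\frac{4kT}\alpha\Big\rceil .
\]
Note that $k\ge Cn$. The number of rounds at each layer below depends only on these parameters, so every measurement basis can be drawn before any copy is measured.

\begin{algorithm}[ht]
\caption{Prune, Then Extract}\label{alg:pca}
\KwIn{Parameters $n,\Delta,\eta,\eps$, and copies of $\rho$}
Let $U_s$ be the $1\times1$ identity matrix for each $s\in\{0,1\}^n$\;
\For{$\ell=n-1,\dots,0$}{
For each $s\in\{0,1\}^\ell$, form the block-diagonal isometry $W_s=U_{s0}\oplus U_{s1}$\;
Average $M$ fresh rounds of Algorithm~\ref{alg:round} on $\{W_s\}$ to get matrices $\{\hat\sigma_s\}$\;
Set $U_s=W_sV_s$, where the columns of $V_s$ are the (at most $2k$) eigenvectors of $\hat\sigma_s$ kept in Lemma~\ref{lem:prune}\;
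}
Let $U=U_\emptyset$. For $j=1,\dots,T$, average $M'$ fresh rounds of Algorithm~\ref{alg:round} at layer $0$ on $U$ to get $\hat\tau_j$\;
Return $U\hat\phi$, where $\hat\phi$ is a top left singular vector of $(I+\hat\tau_T)\cdots(I+\hat\tau_1)$\;
\end{algorithm}

\begin{lemma}\label{lem:correct}
Under the hypotheses of Theorem~\ref{thm:main}, the output of Algorithm~\ref{alg:pca} satisfies $\E\sin^2(U\hat\phi,\psi)\le\eps/72$.
\end{lemma}

\begin{proof}
Let $w_s=\sqrt\lambda(\bra s\otimes I)\psi$, so that $\rho_s\succeq w_sw_s^\dagger$. Define the signal retained at layer $\ell$, and the total loss, by
\[
a_\ell=\sum_{s\in\{0,1\}^\ell}\|U_s^\dagger w_s\|^2,\qquad L=a_n-a_0=\lambda-a_0 .
\]
Fix a layer $\ell<n$. For $s\in\{0,1\}^\ell$, put $v_s=W_s^\dagger w_s$ and $Q_s=I-V_sV_s^\dagger$. Then
\[
\sum_s\|v_s\|^2=a_{\ell+1},\qquad a_{\ell+1}-a_\ell=\sum_s\|Q_sv_s\|^2\ge0 .
\]
In particular, $1-a_{\ell+1}\le1-a_0\le\eta+L$.

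Condition on the earlier rounds, which fixes the $W_s$. By Lemma~\ref{lem:round}, $\hat\sigma_s$ is a $4kp_s(p_s+2^{-\ell})/M$-estimate of $W_s^\dagger\rho_sW_s$. This matrix dominates $v_sv_s^\dagger$ and has trace at most $p_s$. Apply Lemma~\ref{lem:prune} with $p=p_s$ whenever $p_s>0$; the other prefixes have $v_s=0$. Summing over $s$ and removing the conditioning gives
\[
\E(a_{\ell+1}-a_\ell)\le64\left(\frac{\E(1-a_{\ell+1})}{k}+\frac{8k^2}{M}\right)\le64\left(\frac{\eta+\E L}{k}+\frac{8k^2}{M}\right).
\]
Now sum over the $n$ layers. Since $64n/k\le1/2$, the term $\E L$ on the right can be absorbed, leaving
\begin{equation}\label{eq:loss}
\E L\le\frac{128n\eta}{k}+\frac{1024nk^2}{M}\le\frac{1152\,\Delta\eps}{C}.
\end{equation}

Next condition on $U$, and let $\phi$ be a unit top eigenvector of $\sigma=U^\dagger\rho U$. The top eigenvalue of $\sigma$ is at least $\|U^\dagger w_\emptyset\|^2=\lambda-L$. By Cauchy interlacing, its other eigenvalues are at most $\lambda-\Delta$. Moreover, $\rho\preceq(\lambda-\Delta)I+\Delta\psi\psi^\dagger$ gives
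\[
\lambda-L\le\phi^\dagger\sigma\phi\le\lambda-\Delta\sin^2(U\phi,\psi),
\]
so $\sin^2(U\phi,\psi)\le L/\Delta$. By Lemma~\ref{lem:round}, the $\hat\tau_j$ are independent $(4k/M')$-estimates of $\sigma$, and $4k/M'\le\alpha/T$. If $L\le\Delta/2$, then Lemma~\ref{lem:extract} applies with $g=\Delta/2$ and $D=2k$, and the triangle inequality gives
\[
\E\big[\sin^2(U\hat\phi,\psi)\,\big|\,U\big]\le2L/\Delta+24\alpha .
\]
If $L>\Delta/2$, this bound is trivial. By~\eqref{eq:loss}, the expected infidelity is at most $2328\eps/C\le\eps/72$.
\end{proof}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:pca} uses
\[
N_0=O\left(\frac{2^n\eta^2}{\Delta^3\eps^3}\Big(n^4+n\log^2\frac{2n}{\Delta\eps}\Big)\right)
\]
copies and $O(k^2N_0)$ time.
\end{lemma}

\begin{proof}
There are $nM+TM'=O(n^2k^2/\Delta\eps+kT^2/\eps)$ rounds of $2^n$ copies each. Substituting $k$ and $T$, and using $\eta\ge\eps$ in the second term, gives $N_0$. Since $n\le k$, each round takes $O(2^nk^2)$ time by Lemma~\ref{lem:round}. At layer $\ell$ there are $2^\ell$ estimates, each of dimension at most $\min(4k,2^{n-\ell})$. So the remaining linear algebra takes $O(2^nk^2)$ time per layer, and the same for each factor of the final product.
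\end{proof}

\subsection{Boosting the Success Probability}

It remains to combine $R=O(\log(1/\delta))$ independent runs. The usual rule, which returns an output close to most of the others, would do this with $R^2$ comparisons. The next lemma serves only to keep the runtime linear in $R$.

\begin{lemma}\label{lem:boost}
Let $\psi,u_1,\dots,u_R\in\C^d$ be unit vectors with $d\ge2$, and suppose that $\sin(u_j,\psi)\le r\le1/3$ for at least $3R/4$ indices $j$. From the $u_j$ alone, one can compute in $O(dR)$ time a unit vector $\hat\psi$ with $\sin(\hat\psi,\psi)\le3r$.
\end{lemma}

\begin{proof}
We first find a reference vector with which to align phases. Start with $S=0$. For each $j$, add $u_ju_j^\dagger$ to $S$, and then lower the top two eigenvalues of $S$ by the smaller of the two. This keeps $S$ positive semidefinite of rank at most one, so each update takes $O(d)$ time in factored form. The lowering step decreases $\tr S$ by at least twice as much as it decreases $\psi^\dagger S\psi$. Hence, at the end,
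\[
2\psi^\dagger S\psi-\tr S\ge\sum_j\big(2|\langle u_j,\psi\rangle|^2-1\big)\ge\frac{3R}4\cdot\frac79-\frac R4>0 .
\]
The range of $S$ is therefore spanned by a unit vector $u$ with $|\langle u,\psi\rangle|^2>1/2$.

Let $z_j=u_ju_j^\dagger u$ and $z=\psi\psi^\dagger u$. Then $\|z\|^2>1/2$, and at least $3R/4$ indices are \emph{good}, meaning that $\|z_j-z\|\le r$. Compute the coordinate-wise median $\hat z$ of the $z_j$ in $\R^{2d}$ by linear-time selection. In each coordinate, at least $R/2$ of the $z_j$ are at least as far from $z$ as $\hat z$ is, and at least $R/4$ of these are good. Summing over coordinates,
\[
\frac R4\|\hat z-z\|^2\le\sum_{j\text{ good}}\|z_j-z\|^2\le Rr^2 .
\]
So $\|\hat z-z\|\le2r<\|z\|$, and $\hat\psi=\hat z/\|\hat z\|$ satisfies $\sin(\hat\psi,\psi)\le2r/\|z\|\le3r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:pca} independently $R=\lceil32\log(1/\delta)\rceil$ times, and let $r=\sqrt\eps/3$. By Lemma~\ref{lem:correct} and Markov's inequality, each output $u_j$ has $\sin(u_j,\psi)>r$ with probability at most $1/8$. By Hoeffding's inequality, this happens for more than $R/4$ outputs with probability at most $e^{-R/32}\le\delta$. Otherwise, Lemma~\ref{lem:boost} returns $\hat\psi$ with $1-|\langle\hat\psi,\psi\rangle|^2\le9r^2=\eps$. By Lemma~\ref{lem:cost}, we use $N=RN_0$ copies and $O(k^2N)$ time in total.
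\end{proof}

\end{document}
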